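# Top-k Amplifies, Rand-k Does Not: Sharp Depth Dependence of Error Feedback in Pipeline-Parallel Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Error feedback allows pipeline-parallel training to run on compressed activations, but the guarantees for the Clapping algorithm deteriorate exponentially with the number of workers. This paper asks whether the deterioration is real when no stage of the model expands distances. The answer depends on the compressor in a way that its contraction factor does not detect. When $k$ of $d$ coordinates are sent, Top-$k$ multiplies the worst-case error by $(2/\pi+o(1))\ln(d/k)$ per stage, while the error of Rand-$k$ grows only linearly with depth. We also find the exact growth rates of the worst contractive compressor and the worst orthogonal one. In training, Clapping-FC with Top-$k$ needs an exponentially small step size to be stable on perfectly conditioned quadratics. With Rand-$k$, both variants of Clapping converge with polynomial dependence on depth.

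## 1 Introduction

Pipeline parallelism splits a model among workers, which exchange activations and activation gradients. On slow networks these messages must be compressed. AQ-SGD [2] compresses the change of each sample's activation and keeps a cache for every sample. Clapping, due to Kong et al. [1], keeps one cache per link and reuses samples so that the caches can catch up. Its guarantees contain factors exponential in the number of workers, and its authors observe that accuracy under Top-$k$ falls as workers are added.

**Problem statement.** With $E$ workers, the problem is

$$\min_w\ \ell(w)=\mathbb E_x[L(x;w)],\qquad L(x;w)=y_E,\quad y_e=a_e(y_{e-1},w_e),\quad y_0=x .$$

Expanding stages amplify any perturbation. To isolate the effect of communication, we take the stages to be $1$-Lipschitz and ask:

> Do the error-feedback links themselves amplify errors, and by what factor per stage?

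**Fundamental challenges.** A Top-$k$ link is nonlinear and has memory. A lower bound must control its greedy choices at every depth. An upper bound needs a norm on trajectories that behaves well under both coordinate selection and arbitrary rotations.

### 1.1 Limitations in existing works

**(L1) Only upper bounds are available.** The exponential factors in [1] are not shown to be necessary. The later analysis [3] treats the perturbation at each stage as given, so it does not determine how one link drives the next.

**(L2) The compressor is described by one number.** Top-$k$ and Rand-$k$ have the same contraction factor and receive the same guarantee in [1]. On any single vector, the error of Top-$k$ is at most that of Rand-$k$.

### 1.2 Contributions

**(C1).** We determine the growth per stage of Top-$k$, including its leading constant (Theorem 1). This addresses **(L1)**.

**(C2).** We show that compressors with the same contraction factor exhibit the four different growth rates in Table 1 (Theorems 1 and 2). This addresses **(L2)**.

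**(C3).** We transfer the separation to training. Top-$k$ forces exponentially small step sizes, with the base given by (C1) for each link (Theorem 3). Rand-$k$ removes the exponential factors from Clapping's rates without any change to the algorithm (Theorem 4).

| Compressor | Growth per stage | As $m\to\infty$ |
|---|---|---|
| Any contractive, bound from [1] | $\le 2\sqrt2/(1-\omega)$ | $4\sqrt2\,m$ |
| Worst contractive | $(1+\omega)/(1-\omega)$ | $4m$ |
| Worst orthogonal | $\sqrt{(1+\omega)/(1-\omega)}$ | $2\sqrt m$ |
| **Top-$k$** | between $\Lambda_m$ and $\Gamma_m$ | $\frac2\pi\ln m$ |
| **Rand-$k$** | $1$ | $1$ |

*Table 1. Every row has contraction factor $\omega^2=1-1/m$, where $m=d/k$. The last four rows are proved here.*

**Notations.** Messages lie in $\mathbb R^d$, and $m=d/k\ge2$ is an integer. For a sequence $z$, put $\Delta z^{(t)}=z^{(t)}-z^{(t-1)}$ and $\|z\|_T^2=\sum_{t=1}^T\mathbb E\|z^{(t)}\|^2$. A hat marks the value computed without compression from the current sample and weights. The symbol $\lesssim$ hides absolute constants.

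## 2 Prior Arts

This section recalls the algorithm under study. Appendix A discusses other related work.

### 2.1 Error-feedback links

An EF21 *link* [4] with compressor $\mathcal C$ tracks its input $y$ by a cache $\tilde y$:

$$\tilde y^{(t)}=\tilde y^{(t-1)}+\mathcal C\big(y^{(t)}-\tilde y^{(t-1)}\big).\tag{1}$$

### 2.2 Clapping

Clapping [1] has a step size $\gamma$, a momentum coefficient $\beta\in(0,1]$ and a refresh probability $p$. Round $t$ proceeds as follows.

- **Sample.** With probability $p$, and always when $t=1$, draw a fresh $x^{(t)}$. Otherwise keep the previous sample.
- **Forward.** With $\tilde y_0=x$, pass $y_e=a_e(\tilde y_{e-1},w_e)$ through a link, for $e=1,\dots,E-1$.
- **Backward.** With $\tilde v_E=1$, pass $v_{e-1}=\nabla_1a_e(\tilde y_{e-1},w_e)^{\mathsf T}\tilde v_e$ through a link, for $e=E,\dots,2$.
- **Update.** With $g_e=\nabla_2a_e(\tilde y_{e-1},w_e)^{\mathsf T}\tilde v_e$, set $u^{(t)}=(1-\beta)u^{(t-1)}+\beta g^{(t)}$ and $w^{(t+1)}=w^{(t)}-\gamma u^{(t)}$.

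This is Clapping-FC. Clapping-FU sends uncompressed messages in the rounds with a fresh sample. In [1], the $T^{-1/3}$ term for FC carries the factor $(1-\omega)^{-8(E-1)/3}$, and the $T^{-1}$ term for FU carries $(1-\omega)^{-2(E-1)}$.

## 3 The Amplification of a Compressor

A *chain* consists of $1$-Lipschitz maps $f_1,\dots,f_n$ with values in $\mathbb R^d$, each followed by a link. On an input sequence $x$, set

$$\tilde y_0=\hat y_0=x,\qquad y_e=f_e(\tilde y_{e-1}),\qquad \hat y_e=f_e(\hat y_{e-1}).$$

The cache $\tilde y_e$ follows (1) from the exact initial value $\hat y_e^{(0)}$. Define the *amplification* and the *growth per stage* by

$$A_n(\mathcal C)=\sup_{f,\,x,\,T}\frac{\|\tilde y_n-\hat y_n\|_T}{\|\Delta x\|_T},\qquad G(\mathcal C)=\limsup_{n\to\infty}A_n(\mathcal C)^{1/n}.$$

The forward-error lemmas of [1] bound this ratio and give the first row of Table 1.

**A planar example.** Let $x$ walk counterclockwise around the corners $(\pm1,\pm1)$ of a square, and let the stage rotate by $45^\circ$. The link then sees $(\sqrt2,0),(0,\sqrt2),(-\sqrt2,0),\dots$. Top-$1$ can send each coordinate at its extreme value and hold it for two rounds. The cache then walks around the corners $(\pm\sqrt2,\pm\sqrt2)$. This is the input enlarged by $\sqrt2$, and the next stage enlarges it again.

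## 4 Theoretical Analysis

### 4.1 Assumptions

**Assumption 1.** The compressor is *$\omega$-contractive*: $\mathbb E\|\mathcal C(z)-z\|^2\le\omega^2\|z\|^2$ with $0<\omega<1$. Each call uses independent randomness.

A compressor is *orthogonal* if $\langle\mathcal C(z),z-\mathcal C(z)\rangle=0$ always. It is a *sparsifier* if it keeps some coordinates unchanged and sets the others to zero. Top-$k$ keeps the $k$ coordinates of largest magnitude, breaking ties by lowest index. Rand-$k$ keeps $k$ uniformly random coordinates, without rescaling. Both have $\omega^2=1-1/m$.

The next assumption is used only in Theorem 4.

**Assumption 2.** Each $a_e$ and each Jacobian $\nabla a_e$ is $1$-Lipschitz jointly in $(y,w_e)$. Independent samples satisfy $\mathbb E\|x-x'\|^2\le1$. Initially $\ell(w^{(1)})-\inf\ell\le1$ and $\mathbb E\|\hat y_e^{(1)}\|^2\le1$, and the caches and momentum are zero.

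This is the setting of [1] with unit constants and with smoothness also required of the first stage.

### 4.2 Growth per stage

Put $M=\lceil m(2+\ln m)^2\rceil$ and

$$\Lambda_m=\frac1m\sum_{u=1}^m\frac1{\sin\big(\pi(u-\frac12)/m\big)},\qquad \Gamma_m=\frac{\frac2\pi\ln M+5}{1-\sqrt{m/M}} .$$

**Theorem 1.** For all $n\ge1$,

$$\tfrac12(\Lambda_m^n-1)\ \le\ A_n(\text{Top-}k)\ \le\ nM\,\Gamma_m^n .$$

Here $\Lambda_m>1$, and as $m\to\infty$,

$$G(\text{Top-}k)=\frac2\pi\ln m+O(\ln\ln m).$$

The lower bound uses orthogonal linear stages. The upper bound holds for every sparsifier with $\omega^2=1-1/m$. Moreover, in some Top-$k$ chain, a single unit jump of the input produces an error of at least $2^{n/2}/(2n+2)$.

**Theorem 2.**

(a) $n(m-1)\le A_n(\text{Rand-}k)\le2nm$.

(b) The maximum of $G$ over $\omega$-contractive compressors is $(1+\omega)/(1-\omega)$.

(c) The maximum over orthogonal $\omega$-contractive compressors is $\sqrt{(1+\omega)/(1-\omega)}$.

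**Size of the effect.** For the Top-5% compressor used in [1], the growth per stage lies between $2.8$ and $8.9$, by Theorems 1 and 2(c). The bound from [1] is about $112$.

**Role of lazy sampling.** A sample refresh is a single jump of the input. By the last statement of Theorem 1, lowering $p$ makes the exponential spikes rarer but does not make them smaller.

### 4.3 Consequences for Clapping

A *linear pipeline* has one data sample and the stages

$$a_1=Pw,\qquad a_e(y)=Q_ey\quad(1<e<E),\qquad a_E(y)=\tfrac\mu2\|y\|^2,$$

where $P$ and the $Q_e$ are linear isometries and $0<\mu\le1$. Its loss is $\ell(w)=\frac\mu2\|w\|^2$ at every depth. Given $E$, $\beta$ and a compressor, call $\gamma$ *safe* if Clapping-FC gives $\mathbb E\|w^{(t)}\|^2\to0$ on every linear pipeline, from all initial weights, caches and momentum.

**Theorem 3.**

(a) Every $0<\gamma\le(2B+2/\beta)^{-1}$ is safe, where $B=4Em$ for Rand-$k$ and $B=2EM\Gamma_m^{2E}$ for Top-$k$.

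(b) For Top-$k$ and $E\ge2m+1$, no $\gamma\ge8\beta^{-1}\Lambda_m^{-2(E-2m-1)}$ is safe. On some linear pipeline, the iterates diverge geometrically from initial states arbitrarily close to zero.

Thus each additional worker divides the largest safe step size of Top-$k$ by $\big((\frac2\pi+o(1))\ln m\big)^2$ on geometric average.

**Theorem 4.** Under Assumption 2, Clapping with Rand-$k$ and suitable constant parameters satisfies

$$\frac1T\sum_{t=1}^T\mathbb E\|\nabla\ell(w^{(t)})\|^2\lesssim\begin{cases}\big(m^2E^{13/2}/T\big)^{1/3}&\text{for FC},\\[4pt] \sqrt{E^{3/2}/(pT)}+mE^{5/2}/T&\text{for FU, with any }p\in(0,1].\end{cases}$$

**Scope.** These are worst-case results, and we do not claim that trained networks attain them. Theorem 3(b) proves instability of the minimizer: its initial caches are arbitrarily small but not zero. The logarithmic law covers nonlinear forward passes and the backward pass of linear pipelines. Backward passes with rapidly changing Jacobians can amplify more (Remark 1).

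## 5 Conclusions

Exponential error accumulation in a non-expanding pipeline depends on the compressor. It occurs for Top-$k$, with base asymptotic to $\frac2\pi\ln(d/k)$, and it does not occur for Rand-$k$. Two questions remain open: whether $G(\text{Top-}k)$ equals $\Lambda_m$ exactly, and how fast low-rank truncation amplifies.

# Appendix

## A More related works

**Failures of Top-$k$.** Top-$k$ without error feedback can fail in data parallelism [5] and in a two-layer model [3]. Its behavior in model-parallel training is studied empirically in [6]. The instability in this paper occurs with error feedback on every link.

**Cascades and stale coordinates.** Amplification along a chain of individually stable systems is known as string instability [7]. Adversarially stale coordinates can destabilize a linear iteration [8], while random coordinate updates preserve non-expansiveness in mean square [9]. The identity at the start of Lemma 4 comes from the latter line of work.

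**Orthogonal series.** Lewko and Lewko [10] proved an $O(\log N)$ square-variation form of the Rademacher–Menshov inequality. Lemma 2 is a localized inequality of this type, proved by a different decomposition that yields the constant $2/\pi$. The matrix $U$ below is a periodic form of the Hilbert matrix used in Menshov's example. The number $\Lambda_m$ appears in Mathias's estimates for triangular truncation [11].

## B Proof of the growth rates

### B.1 Notations and proof roadmap

For a single link we write time as a subscript and let $r_t=y_t-\tilde y_t$. Since the stages are $1$-Lipschitz, every chain satisfies

$$\|\tilde y_n-\hat y_n\|_T\le\sum_{e=1}^n\|y_e-\tilde y_e\|_T.\tag{2}$$

For lower bounds it suffices to treat Top-$1$ on $\mathbb R^m$. Indeed, repeating each coordinate $k$ times and scaling by $k^{-1/2}$ is an isometry that turns Top-$1$ into Top-$k$. A matrix $U$ becomes $U\otimes I_k$.

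**Step 1.** Lemma 1 finds a trajectory that a rotation followed by Top-$1$ multiplies by $\Lambda_m$.

**Step 2.** Lemmas 2 and 3 find a seminorm that no stage increases and that a link multiplies by at most $\Gamma_m$.

**Step 3.** Section B.4 treats the other compressors.

### B.2 Lower bound for Top-k

Let $S$ be the signed shift on $\mathbb R^m$, with $Se_i=e_{i+1}$ for $i<m$ and $Se_m=-e_1$. For integers $t,u$, put

$$s_t=S^{t-1}e_1,\qquad \kappa_u=\frac1{m\sin(\pi(u-\frac12)/m)},\qquad U=\sum_{u=1}^m\kappa_uS^{u-1}.$$

Then $s_{t+m}=-s_t$ and $\kappa_{u+m}=\kappa_{1-u}=-\kappa_u$. Consequently

$$\kappa_{m+1-u}=\kappa_u,\qquad\langle Us_t,s_j\rangle=\kappa_{j-t+1},\qquad U^{\mathsf T}=-SU.$$

The eigenvalues of $S$ are $e^{i\vartheta}$ with $\vartheta=(2j+1)\pi/m$, $0\le j<m$. Summing a geometric series gives $\kappa_u=\frac1m\sum_\vartheta ie^{-i\vartheta(u-1/2)}$. By Fourier inversion, the normal matrix $U$ has eigenvalues $ie^{-i\vartheta/2}$. Hence $U$ is orthogonal.

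In particular $\sum_{u=1}^m\kappa_u^2=1$, so $\Lambda_m=\sum_{u=1}^m\kappa_u>1$. Also $\Lambda_m=\frac2\pi\ln m+O(1)$, because $\frac1{\sin\pi x}-\frac1{\pi x}-\frac1{\pi(1-x)}$ is bounded on $(0,1)$.

For a sequence $c$ on $\mathbb Z$, define

$$J[c]_t=\sum_{\tau\le t}c_\tau s_\tau,\qquad c'_t=\sum_{u=1}^m\kappa_uc_{t-u+1}.$$

**Lemma 1.** Suppose that either (i) $c$ is nondecreasing, $c_t=0$ for $t\le0$ and $c_1>0$, or (ii) $c_t=\rho^t$ with $\rho>1$. Then $\tilde y=J[c']$ satisfies (1) for Top-$1$ with input $y=UJ[c]$. In case (ii) there are no ties.

*Proof.* Consider the round-robin cache, which copies the coordinate along $s_t$ in round $t$. For $1\le a\le m$, the component of $y_t-\tilde y_{t-1}$ along $s_{t-a}$ is the change of the input since round $t-a$. It equals $-R_a$, where

$$R_a=\sum_{j=0}^{a-1}\kappa_{a-j}c_{t-j}\ge0.$$

Since $s_{t-m}=-s_t$ and $R_m=c'_t$, this cache has increments $c_t's_t$. It tends to zero as $t\to-\infty$, so it is $J[c']$.

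It remains to check that Top-$1$ selects $a=m$. For $a<m$,

$$R_m-R_a=\sum_{\substack{0\le j<j'\\ j+j'=a-1}}(\kappa_{j+1}-\kappa_{j'+1})(c_{t-j}-c_{t-j'})+\sum_{j=a}^{m-1}\kappa_{j+1}c_{t-j}.$$

We have $\kappa_u\ge\kappa_v$ whenever $1\le u\le v$ and $u+v\le m+1$. So the first sum is nonnegative. The second sum is positive if $c_{t-a}>0$.

Therefore a tie in a round $t\ge1$ requires case (i) and $t\le a<m$. Then $s_t$ has index $t$ and $s_{t-a}$ has index $t-a+m>t$, so the tie goes to $s_t$. ∎

*Proof of the lower bounds in Theorem 1.* Take $f_e=U$ and $x=J[c]$, with $c_t=1$ for $t\ge1$ and $c_t=0$ otherwise. The map $c\mapsto c'$ preserves (i), so Lemma 1 applies at every link. For $t>n(m-1)$ we obtain $\|\Delta\tilde y_n^{(t)}\|=\Lambda_m^n$, whereas $\|\Delta\hat y_n^{(t)}\|=1$. Hence

$$2\|\tilde y_n-\hat y_n\|_T\ge(\Lambda_m^n-1)\sqrt{T-n(m-1)}.$$

Divide by $\|\Delta x\|_T=\sqrt T$ and let $T\to\infty$.

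For the single jump, use the construction for $m=2$ on the first two coordinates, with $c_1=1$ and all other $c_t=0$. Now $\kappa_1=\kappa_2=2^{-1/2}$ and $R_2-R_1=\kappa_2c_{t-1}$, so monotonicity is not needed. By induction, the increments after $e$ links have lengths $2^{-e/2}\binom e{t-1}$. The only nonzero tie is at $t=1$, and it goes to $s_1$.

At $t=\lceil n/2\rceil+1$, the increment of $\tilde y_n$ has length at least $2^{n/2}/(n+1)$, while $\hat y_n$ does not move. The error in round $t$ or $t-1$ is at least half of this length. ∎

### B.3 Upper bound for sparsifiers

Extend all sequences to $\mathbb Z$ by keeping them constant before time $0$ and after time $T$. For a scalar sequence, define

$$\sigma_h(y)^2=\frac1h\sum_{t\in\mathbb Z}|y_t-y_{t-h}|^2,\qquad W(y)^2=\sup\sum_j|y_{t_j}-y_{\tau_j}|^2 .$$

The supremum is over families of disjoint intervals $(\tau_j,t_j]$ of length at most $2M$. There are $h$ partitions of $\mathbb Z$ into blocks of length $h$. The quantity $\sigma_h^2$ is the average, over these partitions, of the sum of squared increments across blocks.

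**Lemma 2.** Let $\lambda_h=\frac4\pi\frac h{4h^2-1}$. If $\Delta y$ has finite support, then

$$W(y)\le2\sum_{h=1}^M\lambda_h\sigma_h(y)+4\Big(\frac1M\sum_{h=1}^M\sigma_h(y)^2\Big)^{1/2}.$$

*Proof.* Let $a(\xi)$, $|\xi|\le\pi$, be the Fourier transform of $\Delta y$. The kernel $k_h(t)=(1-|t|/h)_+$ has transform

$$F_h(\xi)=\frac{\sin^2(h\xi/2)}{h\sin^2(\xi/2)},$$

and Plancherel's identity gives $\sigma_h(y)^2=\frac1{2\pi}\int F_h|a|^2$. The Fourier series $|\sin\theta|=\frac8\pi\sum_{h\ge1}\frac{\sin^2h\theta}{4h^2-1}$ gives

$$\sum_{h\ge1}2\lambda_h|\sin(\xi/2)|\,F_h(\xi)=1\qquad(\xi\ne0).\tag{3}$$

Let $q\in\ell^2(\mathbb Z)$ have transform $2|\sin(\xi/2)|\,a(\xi)/(1-e^{-i\xi})$, which has modulus $|a(\xi)|$. Decompose

$$y=\sum_{h\le M}\lambda_h\,(k_h*q)+y'.$$

*The main terms.* Suppose $f$ takes the constant value $f_I$ on each block $I$ of a partition. Among disjoint intervals whose two endpoints lie in different blocks, each block contains at most one left endpoint and one right endpoint. Hence $W(f)^2\le4\sum_I|f_I|^2$.

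The sequence $k_h*q$ is the average, over the $h$ partitions, of the step functions with $f_I=\sum_{t\in I}q_t$. Convexity and Plancherel's identity give

$$W(k_h*q)^2\le\frac4h\sum_t|q_{t-h+1}+\dots+q_t|^2=4\sigma_h(y)^2.$$

*The remainder.* By (3), $\Delta y'$ has transform $\psi a$, where $\psi$ is the part of the sum (3) with $h>M$. Since $\sum_{h>M}(4h^2-1)^{-1}\le1/(4M)$ and $|\sin(\xi/2)|\ge|\xi|/\pi$,

$$0\le\psi\le\min\{1,\,2/(M|\xi|)\}.$$

On the other hand,

$$\Phi:=\frac1M\sum_{h\le M}F_h\ge\frac4{M^2\xi^2}\sum_{h\le M}\sin^2(h\xi/2).$$

If $M|\xi|\le\pi$, the last sum is at least $M^3\xi^2/(3\pi^2)$, so $\Phi\ge M/8$. If $M|\xi|>\pi$, then $\sum_{h\le M}\cos h\xi\le\pi/(2|\xi|)<M/2$. In that case the last sum is at least $M/4$, so $\Phi\ge1/(M\xi^2)$.

In both cases $2M\psi^2\le16\Phi$. By Cauchy–Schwarz on each interval,

$$W(y')^2\le2M\sum_t|\Delta y'_t|^2\le\frac{16}M\sum_{h\le M}\sigma_h(y)^2 .$$

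The triangle inequality for $W$ finishes the proof. ∎

For a random vector sequence, define

$$N(y)=\max_{1\le h\le M}\Big(\frac1h\sum_t\mathbb E\|y_t-y_{t-h}\|^2\Big)^{1/2}.$$

Applying a fixed $1$-Lipschitz map does not increase $N$. We also have

$$2\sum_{h\le M}\lambda_h=\frac2\pi\sum_{h\le M}\Big(\frac1h+\frac1{h(4h^2-1)}\Big)\le\frac2\pi\ln M+1.$$

Apply Lemma 2 to each coordinate $y[i]$ and use Minkowski's inequality:

$$\Big(\mathbb E\sum_iW(y[i])^2\Big)^{1/2}\le\Big(\frac2\pi\ln M+5\Big)N(y).\tag{4}$$

**Lemma 3.** For a sparsifier with $\omega^2=1-1/m$ and $\tilde y_0=y_0$,

$$\|r\|_T\le\sqrt m\,N(\tilde y),\qquad N(\tilde y)\le\Gamma_mN(y).$$

*Proof.* The vectors $r_t$ and $\Delta\tilde y_t$ have disjoint supports, and their sum is the argument of the compressor. Contractivity gives $\mathbb E\|r_t\|^2\le(m-1)\mathbb E\|\Delta\tilde y_t\|^2$. This proves the first claim.

For the second claim, fix a realization, a coordinate, and a partition into blocks of length $h\le M$. Consider a block $I$ in which the coordinate is sent. Let $t_I$ be its last sending time in $I$, and let $\tau_I$ be its last sending time before $I$, or $0$ if there is none. The increment of $\tilde y$ across $I$ is $y_{t_I}-y_{\tau_I}$. The intervals $(\tau_I,t_I]$ are disjoint, and all other blocks have increment zero.

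Take $j\in\{M+1,\dots,2M\}$. If $t_I-j>\tau_I$, then time $t_I-j$ precedes $I$, and the cache at that time is still $y_{\tau_I}$. In that case

$$y_{t_I}-y_{\tau_I}=(y_{t_I}-y_{t_I-j})+r_{t_I-j}.$$

Otherwise $(\tau_I,t_I]$ has length at most $2M$. So the $\ell^2$ norm of the block increments is at most

$$W(y)+\Big(\sum_{I:\ t_I-j>\tau_I}r_{t_I-j}^2\Big)^{1/2}.$$

The times $t_I-j$ that occur are distinct for distinct pairs $(I,j)$, and they lie in $[1,T]$. Choosing the best $j$ gives a bound that does not depend on the partition. Hence

$$\sigma_h(\tilde y)\le W(y)+\Big(\frac1M\sum_{t=1}^Tr_t^2\Big)^{1/2}.$$

Take the $L^2$ norm over coordinates and realizations. By (4) and the first claim,

$$N(\tilde y)\le\Big(\frac2\pi\ln M+5\Big)N(y)+\sqrt{m/M}\,N(\tilde y).$$

Rearranging proves the lemma. ∎

*Proof of the upper bound in Theorem 1.* We have $N(x)\le\sqrt M\|\Delta x\|_T$, and Lemma 3 gives $N(\tilde y_e)\le\Gamma_m^eN(x)$. By (2), $A_n\le n\sqrt{mM}\,\Gamma_m^n\le nM\Gamma_m^n$. Finally, $\sqrt{m/M}\le1/(2+\ln m)$, so $\Gamma_m=\frac2\pi\ln m+O(\ln\ln m)$. ∎

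The argument also allows moving weights. If $a_e$ is jointly $1$-Lipschitz, then $N(y_e)\le N(\tilde y_{e-1})+N(w_e)$.

**Remark 1.** The logarithmic law fails if the maps may change freely with time. Feed a zero cache the input $y_t=c_ts_t$, where $0<c_1<c_2<\cdots\to c_\infty$ and $c_t=0$ for $t\le0$. Top-$1$ selects $s_t$, because $c_t+c_{t-m}>c_{t-a}$. The norm of the cache is $(\sum_{a=0}^{m-1}c_{t-a}^2)^{1/2}$, which increases strictly to $\sqrt m\,c_\infty$. A time-dependent rotation aligns the cache with $s_t$, and the gain $\sqrt m$ repeats at the next link.

### B.4 The other compressors

**Lemma 4.** Consider a Rand-$k$ link and a reference sequence $\hat y$ with $\hat y_0=\tilde y_0$. Suppose that $y_t$ and $\hat y_t$ are determined before the link draws its mask in round $t$. Then

$$\|\tilde y-\hat y\|_T\le\|y-\hat y\|_T+2m\|\Delta\hat y\|_T.$$

In Clapping-FU, with the exact values as reference, $\Delta\hat y_t$ may be replaced by $0$ in refresh rounds.

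*Proof.* Each coordinate is overwritten with probability $1/m$, so

$$\mathbb E\|\tilde y_t-\hat y_t\|^2=\tfrac1m\mathbb E\|y_t-\hat y_t\|^2+\big(1-\tfrac1m\big)\mathbb E\|\tilde y_{t-1}-\hat y_{t-1}-\Delta\hat y_t\|^2.$$

In FU the error vanishes in refresh rounds. Thus the relation holds with "$\le$" after the stated replacement.

Let $X,Y,V$ be the three norms in the statement, in order. Summing over $t$ gives $mX^2\le Y^2+(m-1)(X+V)^2$. This rearranges to

$$(X-(m-1)V)^2\le Y^2+m(m-1)V^2,$$

so $X\le Y+2mV$. ∎

*Proof of Theorem 2.* (a) In a chain, $\|\Delta\hat y_e\|_T\le\|\Delta x\|_T$ and $\|y_e-\hat y_e\|_T\le\|\tilde y_{e-1}-\hat y_{e-1}\|_T$. Lemma 4 gives the upper bound.

For the lower bound, take identity stages and $x^{(t)}=te_1$. The mean of each cache is an exponential moving average of the mean of its input, with limiting lag $m-1$. The mean error at link $n$ therefore tends to $n(m-1)$ in norm, and Jensen's inequality applies.

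(b), (c) Contractivity gives $\|r\|_T\le\omega(\|r\|_T+\|\Delta y\|_T)$, so $\|r\|_T\le\frac\omega{1-\omega}\|\Delta y\|_T$. Since $\Delta\tilde y=\Delta y-\Delta r$,

$$\|\Delta\tilde y\|_T\le\tfrac{1+\omega}{1-\omega}\|\Delta y\|_T.$$

An orthogonal compressor also satisfies $\|\Delta\tilde y_t\|^2+\|r_t\|^2=\|r_{t-1}+\Delta y_t\|^2$. Summing over $t$ gives

$$\|\Delta\tilde y\|_T^2\le\|\Delta y\|_T^2+2\|r\|_T\|\Delta y\|_T\le\tfrac{1+\omega}{1-\omega}\|\Delta y\|_T^2.$$

Iterating along the chain and using (2) proves both upper bounds.

For the lower bounds, identify a coordinate plane with $\mathbb C$. Let $\mathcal C(z)=cz$ on that plane, with $|1-c|=\omega$, and let $\mathcal C$ keep the other coordinates. Take identity stages and $x^{(t)}=((1-c)/\omega)^t$. Each link is a stable linear filter with steady-state gain $c/(1-\omega)$ on this input. Hence $A_n\ge(|c|/(1-\omega))^n-1$.

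For (b), take $c=1+\omega$. For (c), take $c=1-\omega^2+i\omega\sqrt{1-\omega^2}$. This compressor is orthogonal because $|c|^2=\operatorname{Re}c=1-\omega^2$. ∎

## C Proof of the convergence results

### C.1 A descent bound

Let $(Hz)^{(t)}=\beta\sum_{s=1}^t(1-\beta)^{t-s}z^{(s)}$ be the momentum filter, so that $\|Hz\|_T\le\|z\|_T$. Write $\nabla\ell$ for the sequence $\nabla\ell(w^{(t)})$, and set $\Delta w^{(1)}=0$. Then $\|\Delta w\|_T\le\gamma\|u\|_T$.

Suppose $\ell$ is $L_0$-smooth. The sequence $\delta=H\nabla\ell-\nabla\ell$ obeys $\delta^{(t)}=(1-\beta)(\delta^{(t-1)}-\Delta\nabla\ell^{(t)})$ for $t\ge2$. Therefore

$$\|H\nabla\ell-\nabla\ell\|_T\le\beta^{-1/2}\|\nabla\ell(w^{(1)})\|+(L_0/\beta)\|\Delta w\|_T.\tag{5}$$

**Lemma 5.** If $\gamma\le1/(2L_0)$ and $\|u-\nabla\ell\|_T\le\frac12\|u\|_T+D$, then

$$\|\nabla\ell\|_T^2\le2(\ell(w^{(1)})-\inf\ell)/\gamma+2D^2.$$

*Proof.* Smoothness gives the standard inequality

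$$\ell(w^{(t+1)})\le\ell(w^{(t)})-\tfrac\gamma2\|\nabla\ell^{(t)}\|^2-\tfrac\gamma4\|u^{(t)}\|^2+\tfrac\gamma2\|u^{(t)}-\nabla\ell^{(t)}\|^2 .$$

Sum over $t$ and use $\|u-\nabla\ell\|_T^2\le\frac12\|u\|_T^2+2D^2$. ∎

### C.2 Proof of Theorem 3(a)

The forward and backward passes form one chain of $2E-2$ links. Its input is $w$, and its maps are

$$P,\ Q_2,\dots,Q_{E-1},\ \mu I,\ Q_{E-1}^{\mathsf T},\dots,Q_2^{\mathsf T}.$$

Moreover $g-\nabla\ell=P^{\mathsf T}(\tilde v_1-\hat v_1)$.

To allow arbitrary initial caches, redefine the input in Lemma 3, or the reference in Lemma 4, to equal the initial cache for $t\le0$. This adds a step function, whose $N$-seminorm and increment norm both equal its height. The proofs of Theorems 1 and 2(a) then give

$$\|g-\nabla\ell\|_T\le B\|\Delta w\|_T+D_0,$$

with $D_0$ independent of $T$. Now write

$$u-\nabla\ell=H(g-\nabla\ell)+(H\nabla\ell-\nabla\ell)+(1-\beta)^tu^{(0)}.$$

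By (5) with $L_0=1$, Lemma 5 applies with $D$ independent of $T$. Hence $\sum_t\mathbb E\|w^{(t)}\|^2<\infty$. ∎

### C.3 Proof of Theorem 4

Induction over the stages gives the following facts about the exact quantities, as functions of $(x,w)$. Each $\hat y_e$ is $1$-Lipschitz. Each $\hat v_e$ has norm at most $1$ and is $E$-Lipschitz. The gradient $\hat g=\nabla_wL$ has norm at most $1$ and is $L_0$-Lipschitz, with $L_0=E^{3/2}$.

**Compression error.** Put $V=1+\sqrt{pT}+\|\Delta w\|_T$ for FC and $V=\|\Delta w\|_T$ for FU. The term $1$ accounts for the zero initial caches. Lemma 4 gives $\|\tilde y_e-\hat y_e\|_T\le2mEV$.

In the backward pass,

$$\|v_e-\hat v_e\|\le\|\tilde v_{e+1}-\hat v_{e+1}\|+\|\tilde y_e-\hat y_e\|.$$

So Lemma 4 gives $\|\tilde v_e-\hat v_e\|_T\le4mE(E-e)V$. Likewise $\|g_e-\hat g_e\|\le\|\tilde v_e-\hat v_e\|+\|\tilde y_{e-1}-\hat y_{e-1}\|$. Summing squares over the $E$ blocks yields

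$$\|g-\hat g\|_T\le BV,\qquad B=4mE^{5/2}.$$

**Sampling error.** Let $\xi=\hat g-\nabla\ell$. Conditionally on the past, a fresh sample contributes mean zero. Hence for $t\ge2$,

$$\xi^{(t)}=(1-p)\big(\xi^{(t-1)}+b^{(t)}\big)+\zeta^{(t)}.$$

Here $b^{(t)}$ is the change of $\nabla L(x^{(t-1)};\cdot)-\nabla\ell(\cdot)$ from $w^{(t-1)}$ to $w^{(t)}$, so $\|b^{(t)}\|\le2L_0\|\Delta w^{(t)}\|$. The $\zeta^{(t)}$ are martingale differences, with

$$\mathbb E\|\zeta^{(t)}\|^2\le\mathbb E\|\nabla L(x^{(t)};w^{(t)})-\nabla L(x^{(t-1)};w^{(t)})\|^2\le4p.$$

Set $\zeta^{(1)}=\xi^{(1)}$, which has second moment at most $1$. Orthogonality gives $\|H\zeta\|_T^2\le\beta(1+4pT)$. The recursion for $\xi$ is a convolution of norm at most $1/p$, and it commutes with $H$. For $\beta\le p$ we obtain

$$\|H\xi\|_T\le\beta^{-1/2}+2\sqrt{\beta T/p}+(2L_0/\beta)\|\Delta w\|_T.$$

**Choice of parameters.** Take $\gamma=(2B+6L_0/\beta)^{-1}$ and write

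$$u-\nabla\ell=H(g-\hat g)+H\xi+(H\nabla\ell-\nabla\ell).$$

The two error bounds, (5) and Lemma 5 give

$$\frac{\|\nabla\ell\|_T^2}T\lesssim\frac BT+\frac{L_0}{\beta T}+\frac\beta p+\mathbf 1_{\rm FC}\,B^2\Big(\frac1T+p\Big).$$

For FC with $T\ge L_0B^2$, choose $\beta=(L_0/(BT))^{2/3}$ and $p=\sqrt\beta/B$. For FU with $T\ge L_0/p$, choose $\beta=\sqrt{L_0p/T}$. In both cases $\beta\le p\le1$, and the claimed bound follows. For smaller $T$ it follows from $\|\nabla\ell(w)\|\le1$. ∎

## D Proof of Theorem 3(b)

We construct an exact solution that grows geometrically, using the notation of Section B.2.

**The pipeline.** Put $\theta=\pi/m$ and identify the weight space $\mathbb R^2$ with $\mathbb C$. Define the isometry $P$ by

$$\langle Pw,s_j\rangle=\sqrt{2/m}\,\operatorname{Re}(we^{-ij\theta}),\qquad\text{so that}\qquad P^{\mathsf T}s_j=\sqrt{2/m}\,e^{ij\theta}.$$

Let $n$ of the middle stages equal $U$ and the others equal the identity. The even number $n\in[E-2m-1,E-2]$ is chosen below.

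For $\rho>1$, put

$$z=\rho e^{i\theta},\qquad J_t=\sum_{\tau\le t}\rho^\tau s_\tau,\qquad K=\sum_{u=1}^m\kappa_u\rho^{1-u}.$$

We seek a solution of the form $w^{(t)}=z^te^{i\varphi}$.

**The first link.** Try the cache $\alpha J_t$, where $\alpha=\sqrt{2/m}\,(1+\rho^{-m})\cos\varphi$. For $1\le a\le m$, the component of $Pw^{(t)}-\alpha J_{t-1}$ along $s_{t-a}$ is

$$\sqrt{2/m}\,\rho^t\big[\cos(\varphi+a\theta)-\rho^{-a}\cos\varphi\big].$$

Sending the coordinate with $a=m$ adds $\alpha\rho^ts_t$ to the cache, as required. Top-$1$ selects that coordinate if

$$|\cos(\varphi+a\theta)-\rho^{-a}\cos\varphi|<(1+\rho^{-m})\cos\varphi\qquad(1\le a<m).\tag{6}$$

At $\rho=1$, condition (6) reads $-\cos\varphi<\cos(\varphi+a\theta)<3\cos\varphi$. It holds for every

$$\varphi\in\mathcal I:=\big(-\arccos\tfrac13,\ \theta/2\big).$$

Indeed, $\cos\varphi>\frac13$ on $\mathcal I$, and $\cos(\varphi+a\theta)+\cos\varphi=2\cos(\varphi+a\theta/2)\cos(a\theta/2)>0$ there.

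**The other links.** By Lemma 1(ii), each link after a stage $U$ multiplies the trajectory by $K$. In the absence of ties, Top-$1$ commutes with scalars and signed permutations. Thus each backward link after $U^{\mathsf T}=-SU$ applies $-KS$. Every remaining link receives $1$-sparse increments and copies its input exactly. Since $n$ is even,

$$\tilde v_1^{(t)}=\alpha\mu K^{2n}S^nJ_t,\qquad g^{(t)}=\alpha\mu K^{2n}e^{in\theta}\sqrt{2/m}\ \frac{z^t}{1-z^{-1}}.$$

**Closing the loop.** The momentum recursion is solved by $u^{(t)}=\beta g^{(t)}/(1-(1-\beta)z^{-1})$. The weight update then holds exactly when

$$e^{i\varphi}=\gamma\beta\mu\cos\varphi\;Z(\rho),\qquad Z(\rho)=\frac{-2(1+\rho^{-m})K^{2n}e^{in\theta}}{m\,(z-2+z^{-1})\,(1-(1-\beta)z^{-1})}.\tag{7}$$

At $\rho=1$,

$$Z(1)=\frac{\Lambda_m^{2n}e^{in\theta}}{m\sin^2(\theta/2)\,(1-(1-\beta)e^{-i\theta})}.$$

Therefore $|Z(1)|\ge4\Lambda_m^{2n}/\pi^2$. Also $\arg Z(1)=n\theta-\chi$ with $0\le\chi\le\pi/2-\theta/2$, because $1-(1-\beta)e^{-i\theta}$ lies on the segment from $1$ to $1-e^{-i\theta}$.

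We choose $n$ so that $\arg Z(1)\in\mathcal I$ modulo $2\pi$.

- If $m\le4$, take $n$ divisible by $2m$. Then $\chi\le3\pi/8<\arccos\frac13$.
- If $m\ge5$, the admissible even $n$ make $n\theta$ run through all multiples of $2\theta$ modulo $2\pi$. The interval $\mathcal I$ is longer than $2\theta$, so one of them works.

With $\varphi=\arg Z(1)$, the hypothesis on $\gamma$ gives

$$\gamma\beta\cos\varphi\,|Z(1)|>8\cdot\tfrac13\cdot\tfrac4{\pi^2}>1.$$

This inequality and (6) are strict. They therefore persist for some $\rho>1$ with $\varphi=\arg Z(\rho)$. Then $\mu=(\gamma\beta\cos\varphi\,|Z(\rho)|)^{-1}$ lies in $(0,1)$ and satisfies (7).

We have obtained a trajectory of Clapping-FC with $\|w^{(t)}\|=\rho^t$. The dynamics are homogeneous, so every positive multiple of it is also a trajectory. Its initial state can thus be taken arbitrarily close to zero. ∎
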